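# Tikhonov Regularisation with Positively Homogeneous Functionals: Dispensing with Restricted Injectivity for Almost Every Operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grasmair has shown that Tikhonov regularisation with a convex, positively homogeneous functional converges linearly in the noise level under a range condition, a growth condition, and restricted injectivity. We consider functionals on separable reflexive spaces that are coercive up to a finite dimensional kernel. We prove that, for every signal and almost every operator with a coercive Tikhonov functional, the range condition and a growth condition suffice. In particular, restricted injectivity can be omitted from Grasmair's theorem on sparsity regularisation for almost every operator. For $m$ Gaussian measurements and functionals with a linear domain, the other two conditions can be omitted as well, if the distance to the minimising solution is measured in the covariance norm. If the functional is a norm on a space of dimension larger than $m$ and the non-zero data are fixed independently of the operator, then the asymptotic constant in this rate exceeds $t$ with probability at most $C\sqrt m/t$, where $C$ is absolute. An example shows that exceptional operators do occur.

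## 1 Introduction

A common way of solving an ill-posed linear equation

$$Ax=y \tag{1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$ is to compute a minimiser $x_\alpha^\delta$ of

$$\mathcal T_{\alpha,y^\delta}(x):=\|Ax-y^\delta\|^2+\alpha\mathcal R(x). \tag{2}$$

For sparsity, group sparsity, and total variation, the functional $\mathcal R$ is convex and positively homogeneous. The distance from $x_\alpha^\delta$ to an $\mathcal R$-minimising solution $x^\dagger$ of (1) can then be as small as $O(\delta)$.

For the $\ell^1$-norm this effect is well understood (see [12, 14]). For general $\mathcal R$, Grasmair [13, Thms. 2.6 and 4.4] obtained $\mathcal R(x_\alpha^\delta-x^\dagger)=O(\delta)$ from three hypotheses: a range condition, growth of $\mathcal R$ away from a small cone, and injectivity of $A$ on that cone. Variants are given in [11, 22]. Fadili, Nghia, and Tran [10] showed that, in finite dimensions, conditions of this type make $x^\dagger$ a sharp minimiser. For unique but non-sharp solutions of group sparsity problems they obtained the rate $O(\sqrt\delta)$. With Gaussian matrices, sharpness is known to be likely once the number of measurements exceeds the threshold for exact recovery [2, 5].

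Nghia, Pham, and Vo [17] found that sharpness is not necessary. For continuous convex $\mathcal R$ in finite dimensions, they proved that the linear rate is equivalent to

$$\operatorname{Ker}A\cap T_{\partial\mathcal R^*(\operatorname{Ran}A^*)}(x^\dagger)=\{0\}, \tag{3}$$

where $T$ denotes the tangent cone (see also [18]). This condition can fail at unique solutions. In their experiments with Gaussian matrices, they could verify it for most non-sharp solutions of group sparsity problems, while a gap remained for isotropic total variation.

This paper shows that, for almost every operator, no restricted injectivity condition has to be imposed. We assume that the spaces are separable and reflexive, and that $\mathcal R$ is coercive up to a finite dimensional kernel on which $A$ is injective. Theorem 2.10 states that, for every signal $\bar x$ and almost every $A$, the range condition and a growth condition imply the linear rate for the data $y=A\bar x$. For finite valued $\mathcal R$ in finite dimensions, both conditions are automatic. Hence (3) holds almost surely, also below the threshold for exact recovery. There $x^\dagger$ may differ from $\bar x$, and, as in [13], the rate refers to $x^\dagger$.

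Generic properties have been studied before under linear perturbations of convex objectives [7] and for semi-algebraic problems [6]. Here the objective and the signal are fixed, and $\mathcal R$ need not be semi-algebraic. Geometrically, the $\mathcal R$-minimising solutions form the cone over a shadow boundary of $\{\mathcal R\le1\}$. Almost all shadow boundaries are known to be sharp [9] and of finite measure [15, 21], but a convergence rate requires a Lipschitz estimate at one particular point. We derive this estimate from Mignot's theorem on monotone operators [16].

Section 2 contains the abstract result, and Section 3 applies it to sparsity regularisation. In Section 4 we treat finitely many Gaussian measurements and functionals with a linear domain. There we obtain a linear rate in the covariance norm without assuming a range or growth condition. In Section 5 we estimate the constant in this rate when $\mathcal R$ is a norm and $y$ is independent of $A$.

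## 2 Linear Convergence Rates

**Assumption 2.1.** The following conditions hold:

1. $X$ and $Y$ are separable, reflexive, real Banach spaces.
2. $\mathcal R\colon X\to[0,+\infty]$ is convex, lower semi-continuous, and positively homogeneous.
3. $\operatorname{Ker}\mathcal R:=\{\mathcal R=0\}$ is a finite dimensional subspace, and $\operatorname{dist}(x,\operatorname{Ker}\mathcal R)\le C\mathcal R(x)$ for all $x$. ■

The letter $C$ denotes constants that may change from line to line. We call a bounded linear operator $A\colon X\to Y$ *admissible* if $\operatorname{Ker}A\cap\operatorname{Ker}\mathcal R=\{0\}$. In this case

$$\|x\|\le C\bigl(\mathcal R(x)+\|Ax\|\bigr), \tag{4}$$

so (2) has minimisers. All rates below are uniform in $y^\delta$ and in the choice of the minimiser $x_\alpha^\delta$.

We call $(x,p)\in X\times Y^*$ a *source pair* if $A^*p\in\partial\mathcal R(x)$. By [13, Lemma 2.3], this means that

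$$A^*p\in\partial\mathcal R(0)\qquad\text{and}\qquad\mathcal R(x)=\langle p,Ax\rangle. \tag{5}$$

Then $x$ minimises $\mathcal R$ on $x+\operatorname{Ker}A$, and we say that $x$ satisfies the *range condition* with $\xi=A^*p$. The Bregman distance is $D^\xi(\tilde x;x):=\mathcal R(\tilde x)-\langle\xi,\tilde x\rangle$. For $\Xi\subset X^*$ we write

$$\mathcal N(\Xi):=\{h\in X:\langle\zeta,h\rangle\le0\text{ for all }\zeta\in\Xi\}.$$

The first lemma is standard (see [4]).

**Lemma 2.2.** *Let $A$ be admissible, let $(x^\dagger,p^\dagger)$ be a source pair with $Ax^\dagger=y$, and let $\xi=A^*p^\dagger$. For $\alpha\sim\delta$, the quantities*

$$\|A(x_\alpha^\delta-x^\dagger)\|,\qquad D^\xi(x_\alpha^\delta;x^\dagger),\qquad|\mathcal R(x_\alpha^\delta)-\mathcal R(x^\dagger)|$$

*are $O(\delta)$. Moreover, there are source pairs $(x_\alpha^\delta,p_\alpha^\delta)$ that remain bounded as $\delta\to0$.*

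*Proof.* Let $r=\|Ax_\alpha^\delta-y^\delta\|$. Comparison with $x^\dagger$ gives

$$r^2+\alpha D^\xi(x_\alpha^\delta;x^\dagger)\le\delta^2+\alpha\|p^\dagger\|(r+\delta).$$

Thus $r=O(\delta)$, and the three estimates follow. By (4), $x_\alpha^\delta$ is bounded. The optimality condition for (2) yields a source pair with $\|p_\alpha^\delta\|=2r/\alpha$. □

Let $\mathcal M_A$ be the set of all $x\in\operatorname{Dom}\mathcal R$ that minimise $\mathcal R$ on $x+\operatorname{Ker}A$.

**Lemma 2.3.** *Let $A$ be admissible, let $\dim Y<\infty$, and let $\operatorname{Dom}\mathcal R$ be a linear space. Then $A\mathcal M_A=A(\operatorname{Dom}\mathcal R)$. There is a constant $C$ such that every $x\in\mathcal M_A$ satisfies $\|x\|\le C\|Ax\|$ and belongs to a source pair with $\|p\|\le C$.*

*Proof.* By (4), the minimum $v(y):=\min\{\mathcal R(x):Ax=y\}$ is attained for $y\in A(\operatorname{Dom}\mathcal R)$. On this finite dimensional space $v$ is finite and sublinear, hence Lipschitz. Together with (4), this bounds $\|x\|$. Any norm preserving extension $p$ of a subgradient of $v$ at $Ax$ satisfies (5). □

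We write $e\otimes\ell$ for the operator $x\mapsto\langle\ell,x\rangle e$.

**Definition 2.4.** Fix a bounded operator $A_0$ and linearly independent, finite or infinite sequences $(e_j)$ and $(\ell_k)$ with dense span in $Y$ and $X^*$, respectively. Let

$$A=A_0+\sum_{j,k}a_{jk}\,e_j\otimes\ell_k, \tag{6}$$

where the $a_{jk}$ are independent random variables with Lebesgue densities, and the sums over $j,k\le N$ almost surely converge in norm. The phrase *almost every operator* refers to any fixed law of this form. ■

The perturbation of $A_0$ may be arbitrarily small. In finite dimensions, Gaussian coefficients give the usual Lebesgue null sets. By Fubini's theorem, a measurable set of operators is null if it meets every translate of a fixed finite dimensional subspace of $\operatorname{span}\{e_j\otimes\ell_k\}$ in a Lebesgue null set. All exceptional sets below arise by countable set operations from projections of Borel subsets of Polish spaces. They are therefore universally measurable.

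The next lemma is a version of the familiar fact that a random subspace touches a fixed convex cone with probability zero.

**Lemma 2.5.** *Let $\Xi\subset X^*$ be closed. For almost every $A$, if $A^*p\in\Xi$ for some $p\ne0$, then $\operatorname{Ker}A\cap\mathcal N(\Xi)=\{0\}$.*

*Proof.* If the assertion fails with $p\ne0$ and $h\ne0$, then $\langle p,e_j\rangle\ne0$ and $\langle\ell_k,h\rangle\ne0$ for some $j,k$. Fix $j$, $k$, and the signs of these two numbers. Suppose that the assertion fails in this way for $A$ with $(p,h)$, and for $A'=A+s\,e_j\otimes\ell_k$ with $(p',h')$. Then

$$0\ge\langle p',A'h\rangle=s\langle p',e_j\rangle\langle\ell_k,h\rangle,\qquad 0\ge\langle p,Ah'\rangle=-s\langle p,e_j\rangle\langle\ell_k,h'\rangle.$$

Hence $s=0$. Each line in the direction $e_j\otimes\ell_k$ thus contains at most one such operator. □

When $x^\dagger$ depends on $A$, so does $\partial\mathcal R(x^\dagger)$, and Lemma 2.5 does not apply. In that case we study one linear functional of the error at a time.

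**Definition 2.6.** A functional $\ell\in X^*$ is *stable* at $x^\dagger$ if every bounded sequence of source pairs $(x_i,p_i)$ with $Ax_i\to Ax^\dagger$ satisfies

$$\langle\ell,x_i-x^\dagger\rangle=O\bigl(\|A(x_i-x^\dagger)\|\bigr)\qquad\text{as }i\to\infty.$$

A solution $x^\dagger$ of (1) is *regular* if it satisfies the range condition and $\mathcal R(x^\dagger)>0$. ■

The stable functionals form a linear space that contains $\operatorname{Ran}A^*$. By (5), regular solutions exist only for $y\ne0$. These notions make sense without item 3 of Assumption 2.1.

Mignot's theorem states that a maximal monotone operator on $\mathbb R^m$ is single valued and differentiable at almost every point of its domain ([16]; see also [1, Thm. 3.2]). Every monotone set $\Gamma\subset\mathbb R^m\times\mathbb R^m$ has a maximal monotone extension. Hence there is a Borel null set $E\subset\mathbb R^m$ such that, whenever $(w_0,t_0)\in\Gamma$ and $w_0\notin E$,

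$$|t-t_0|=O(|w-w_0|)\qquad\text{for }(w,t)\in\Gamma,\ w\to w_0. \tag{7}$$

**Lemma 2.7.** *Let the regularisation term $\rho\colon\mathbb R^n\to[0,+\infty]$ be convex, lower semi-continuous, and positively homogeneous. Fix $M\in\mathbb R^{m\times n}$, $y\in\mathbb R^m$, and a linear functional $\varphi$ on $\mathbb R^n$, and put $M_\zeta=M+\zeta\otimes\varphi$. For almost every $\zeta\in\mathbb R^m$, the functional $\varphi$ is stable at every regular solution $z^\dagger$ of $M_\zeta z=y$ with $\varphi(z^\dagger)>0$.*

*Proof.* After a change of coordinates, we may assume that $y=(1,0)\in\mathbb R\times\mathbb R^{m-1}$. Write $M=(a,M')$ and $\zeta=(r,-\eta)$, so that

$$M_\zeta z=\bigl(a(z)+r\varphi(z),\ M'z-\varphi(z)\eta\bigr).$$

Let $\Gamma$ consist of all pairs $\bigl((v,M'u),(a(u),q)\bigr)$ with $v\in\mathbb R$, $q\in\mathbb R^{m-1}$, $\varphi(u)=1$, and

$$va+M'^*q\in\partial\rho(u)+\mathbb R\varphi.$$

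This set does not depend on $\zeta$. For two of its elements, the monotonicity of $\partial\rho$ and the equation $\varphi(u-\tilde u)=0$ give

$$(v-\tilde v)\bigl(a(u)-a(\tilde u)\bigr)+\langle q-\tilde q,M'u-M'\tilde u\rangle\ge0.$$

Thus $\Gamma$ is monotone. Let $E$ be the null set in (7), and define

$$c_\eta(v):=\inf\{\rho(u)-va(u):\varphi(u)=1,\ M'u=\eta\}.$$

The function $c_\eta$ is concave. It is therefore locally Lipschitz on the interval where it is finite, except possibly at the two end points. For almost every $\eta$, the set $\{v>0:(v,\eta)\in E\}$ is null, and hence so is its image under $v\mapsto c_\eta(v)/v$. Consequently, almost every $(r,\eta)$ satisfies

$$v>0\ \text{ and }\ c_\eta(v)=vr\quad\Longrightarrow\quad(v,\eta)\notin E. \tag{8}$$

Fix such a parameter. Let $z^\dagger$ be as in the statement, with source element $p^\dagger=(v^\dagger,q^\dagger)$. By (5), $v^\dagger=\rho(z^\dagger)>0$. The point $u^\dagger=z^\dagger/\varphi(z^\dagger)$ satisfies $M'u^\dagger=\eta$, and $\bigl((v^\dagger,\eta),(a(u^\dagger),q^\dagger)\bigr)\in\Gamma$. If $\varphi(u)=1$ and $M'u=\eta$, then

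$$\rho(u)\ge\langle p^\dagger,M_\zeta u\rangle=v^\dagger\bigl(a(u)+r\bigr),$$

with equality at $u^\dagger$. Hence $c_\eta(v^\dagger)=v^\dagger r$, and (8) shows that $(v^\dagger,\eta)\notin E$.

Now let $(z_i,p_i)$ be bounded source pairs with $p_i=(v_i,q_i)$ and $\varepsilon_i:=|M_\zeta z_i-y|\to0$. By (5),

$$v_i=\langle p_i,M_\zeta z^\dagger\rangle\le v^\dagger=\langle p^\dagger,M_\zeta z_i\rangle+O(\varepsilon_i)\le\rho(z_i)+O(\varepsilon_i)=v_i+O(\varepsilon_i). \tag{9}$$

Assume first that $\liminf_i\varphi(z_i)>0$, and put $u_i=z_i/\varphi(z_i)$ for large $i$. Then $\bigl((v_i,M'u_i),(a(u_i),q_i)\bigr)\in\Gamma$ and $(v_i,M'u_i)=(v^\dagger,\eta)+O(\varepsilon_i)$. From (7) we obtain $a(u_i)-a(u^\dagger)=O(\varepsilon_i)$. On the other hand,

$$a(u_i)+r=\frac{1+O(\varepsilon_i)}{\varphi(z_i)},\qquad a(u^\dagger)+r=\frac1{\varphi(z^\dagger)}.$$

Since $\varphi(z_i)$ is bounded, it follows that $\varphi(z_i-z^\dagger)=O(\varepsilon_i)$.

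It remains to justify the assumption on the limit inferior. By (9), every cluster point $z^*$ of $(z_i)$ satisfies $M_\zeta z^*=y$ and $\rho(z^*)\le v^\dagger$. By convexity and (5), the point $z^\dagger+s(z^*-z^\dagger)$ forms a source pair with $p^\dagger$ for $0\le s\le1$. For small $s>0$, the functional $\varphi$ is positive at this point. The preceding paragraph, applied to a constant sequence, gives $\varphi(z^*)=\varphi(z^\dagger)$. Thus $\varphi(z_i)\to\varphi(z^\dagger)>0$. □

**Proposition 2.8.** *Let $T\colon X\to\mathbb R^n$ be bounded linear and let $\bar x\in X$. For Lebesgue almost every $M\in\mathbb R^{m\times n}$, the operator $A=MT$ has the following property: every element of $\operatorname{Ran}T^*$ is stable at every regular solution of $Ax=A\bar x$. The set of matrices without this property is invariant under left multiplication by invertible matrices.*

*Proof.* The invariance is immediate from the definitions. Let $\rho$ be the support function of $\{w:T^*w\in\partial\mathcal R(0)\}$, and let $\bar z=T\bar x$. If $(x,p)$ is a source pair for $A$ and $\mathcal R$, then (5) shows that $\rho(Tx)=\mathcal R(x)$ and that $(Tx,p)$ is a source pair for $M$ and $\rho$. It therefore suffices to prove that, for almost every $M$, all functionals on $\mathbb R^n$ are stable at every regular solution $z^\dagger$ of $Mz=M\bar z$.

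Consider first the case $z^\dagger=\bar z$. The source element is non-zero, so by Lemma 2.5 we may assume that $\operatorname{Ker}M\cap\mathcal N(\partial\rho(\bar z))=\{0\}$. If stability fails, there are bounded source pairs $(\bar z+h_i,p_i)$ with $h_i/|h_i|\to h\in\operatorname{Ker}M$. For $\zeta\in\partial\rho(\bar z)$, monotonicity gives $\langle\zeta,h_i\rangle\le\langle p_i,Mh_i\rangle$. Hence $h\in\mathcal N(\partial\rho(\bar z))$, a contradiction.

For the case $z^\dagger\ne\bar z$, fix a countable dense subset $\Phi$ of $\bar z^\perp$. Adding $\zeta\otimes\varphi$ with $\varphi\in\Phi$ to $M$ does not change the data $y=M\bar z$. By Lemma 2.7 and Fubini's theorem, for almost every $M$ each $\varphi\in\Phi$ is stable at each regular solution where it is positive. Since $Mz^\dagger=M\bar z\ne0$, we have $z^\dagger\notin\mathbb R\bar z$. The set $\{\varphi\in\Phi:\varphi(z^\dagger)>0\}$ is therefore dense in an open half space of $\bar z^\perp$, and it spans $\bar z^\perp$. Finally, $M^*y$ is stable and does not vanish at $\bar z$. Thus all functionals are stable. □

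Put $Q_Nh:=(\langle\ell_k,h\rangle)_{k\le N}$. We need the following form of Ehrling's lemma.

**Lemma 2.9.** *Let $W$ be a reflexive Banach space continuously embedded in $X$, and let $P$ be a compact linear operator on $W$. For every $\varepsilon>0$ there is $N$ such that $\|Ph\|\le\varepsilon\|h\|_W+N|Q_Nh|$ for all $h\in W$.*

*Proof.* Otherwise there are unit vectors $h_N\in W$ with $\|Ph_N\|>\varepsilon+N|Q_Nh_N|$. Then $|Q_Nh_N|\to0$, so $h_N\rightharpoonup0$ in $W$. Hence $Ph_N\to0$, a contradiction. □

We say that $x^\dagger$ satisfies the *growth condition* with $\xi\in\partial\mathcal R(x^\dagger)$ if there are a constant $C$ and a compact linear operator $P$ from $X$ into some Banach space such that

$$\mathcal R(h)\le C\,D^\xi(x^\dagger+h;x^\dagger)+\|Ph\|\qquad\text{for all }h\in X. \tag{10}$$

This condition does not involve $A$.

**Theorem 2.10.** *Let Assumption 2.1 hold and let $\bar x\in X$. There is a null set $\mathcal E$ of operators with the following property. Let $A$ be admissible, and let $x^\dagger$ be a solution of $Ax=A\bar x$ that satisfies the range condition and the growth condition with the same $\xi$. Assume that*

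*(a) $\operatorname{Ker}A\cap\mathcal N(\partial\mathcal R(x^\dagger))=\{0\}$, or*

*(b) $A\notin\mathcal E$.*

*Then, for $\alpha\sim\delta$,*

$$\mathcal R(x_\alpha^\delta-x^\dagger)+\|x_\alpha^\delta-x^\dagger\|=O(\delta)\qquad\text{as }\delta\to0.$$

*Proof.* If $\mathcal R(x^\dagger)=0$, then $\mathcal R(x_\alpha^\delta-x^\dagger)=\mathcal R(x_\alpha^\delta)$, and the claim follows from Lemma 2.2 and (4). So let $x^\dagger$ be regular. If $\Pi$ is a bounded projection onto $\operatorname{Ker}\mathcal R$, then $\|h\|\le C\mathcal R(h)+\|\Pi h\|$. Combining this with (10) and Lemma 2.9, we find $N\in\mathbb N$ such that

$$\mathcal R(h)+\|h\|\le N\bigl(D^\xi(x^\dagger+h;x^\dagger)+|Q_Nh|\bigr)\qquad\text{for all }h\in X. \tag{11}$$

*Case (a).* If the rate fails, there are $\delta_i\to0$ and errors $h_i=x_{\alpha_i}^{\delta_i}-x^\dagger$ such that $t_i:=\mathcal R(h_i)+\|h_i\|$ satisfies $t_i/\delta_i\to\infty$. By (11), $t_i$ is finite. We may assume that $h_i/t_i\rightharpoonup h$. Lemma 2.2 and (11) give $Ah=0$ and $|Q_Nh|\ge1/N$. For $\zeta\in\partial\mathcal R(x^\dagger)$ we have

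$$\langle\zeta,h_i\rangle\le\mathcal R(x^\dagger+h_i)-\mathcal R(x^\dagger)=O(\delta_i).$$

Thus $h\in\mathcal N(\partial\mathcal R(x^\dagger))$, which contradicts (a).

*Case (b) with $\dim Y=m<\infty$.* Identify $Y$ with $\mathbb R^m$ by means of $(e_j)$. For fixed $N$, write (6) as

$$A=A'+ZQ_N=(I\mid Z)\,T,\qquad T=(A',Q_N).$$

Here $Z=(a_{jk})_{k\le N}$ has a density and is independent of $A'$. Condition on $A'$. The exceptional set of Proposition 2.8 is null and invariant, and $(S,Z)\mapsto(S\mid SZ)$, with $S$ invertible, is a diffeomorphism onto an open set of matrices. Hence $(I\mid Z)$ is almost surely not exceptional.

As $N$ was arbitrary, almost surely every $\ell_k$ is stable at every regular solution. Applying this to sequences of the source pairs from Lemma 2.2, we obtain $Q_N(x_\alpha^\delta-x^\dagger)=O(\delta)$. The claim now follows from (11).

*Case (b) with $\dim Y=\infty$.* We use a covering argument of the kind found in [23]. For each $N$, cover $X^*$ by countably many sets $U$ of diameter at most $1/(2N)$. Let $F=F_{N,U}$ be the closure of the set of all points that satisfy (11), in place of $x^\dagger$, with some subgradient in $U$. For two such points $x,x'$ with subgradients $\xi,\xi'$, we have

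$$D^\xi(x';x)\le\langle\xi'-\xi,x'-x\rangle\le\|x'-x\|/(2N).$$

By (11), it follows that $\|x'-x\|\le2N|Q_N(x'-x)|$ on $F$. Thus $F$ is a Lipschitz image of a subset of $\mathbb R^N$.

Let $\Pi_V$ be a bounded projection onto $V=\operatorname{span}\{e_1,\dots,e_{N+1}\}$, and fix $k$ and $A$. Suppose that $(A+\zeta\otimes\ell_k)(x-\bar x)=0$ for some $\zeta\in V$ and some $x\in F$ with $\langle\ell_k,x-\bar x\rangle\ne0$. Then

$$\zeta=-\Pi_VA(x-\bar x)/\langle\ell_k,x-\bar x\rangle.$$

These vectors lie in a locally Lipschitz image of a subset of $\mathbb R^N$, which is null in $V$. Taking the union over $N$, $U$, and $k$, we see that almost surely no set $F$ contains a solution other than $\bar x$. Hence $x^\dagger=\bar x$. Lemma 2.5 with $\Xi=\partial\mathcal R(\bar x)$ now yields (a) outside a further null set. □

**Remark 2.11.** We compare the hypotheses with those of [13, Thm. 2.6]. Suppose that the cone $\tilde K$ used there spans a finite dimensional subspace of $\operatorname{Dom}\mathcal R$, and let $V=\operatorname{span}\tilde K+\operatorname{Ker}\mathcal R$. Conditions (5) and (7) of [13] give $x^\dagger\in V$ and

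$$\xi+c\,\bigl(\partial\mathcal R(0)\cap V^\perp\bigr)\subset\partial\mathcal R(0)\qquad\text{for some }c>0.$$

By Assumption 2.1, the function $\mathcal R_V(h):=\min_{v\in V}\mathcal R(h-v)$ is lower semi-continuous, so it is the support function of $\partial\mathcal R(0)\cap V^\perp$. Hence $c\,\mathcal R_V(h)\le D^\xi(x^\dagger+h;x^\dagger)$. A minimising $v$ can be chosen with $\|h-v\|\le C\mathcal R_V(h)$. This gives $\mathcal R(h)\le C(\mathcal R_V(h)+\|\Pi_Vh\|)$ for a projection $\Pi_V$ onto $V$. Thus (10) follows without the injectivity hypothesis of [13].

With that hypothesis, the proof in [13] arrives at

$$\mathcal R(h)\le C\bigl(\|Ah\|+D^\xi(x^\dagger+h;x^\dagger)\bigr).$$

For compact $A$ this is an instance of (10). It also implies (a), because by (4) and the sum rule the set $\operatorname{Ran}A^*+\partial\mathcal R(x^\dagger)$ then contains a ball around zero. Under Assumption 2.1, case (a) therefore contains the earlier theorem for such cones and for compact operators. The new assertion is case (b). ■

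**Remark 2.12.** If $X$ and $Y$ are finite dimensional and $\mathcal R$ is finite, then (10) is trivial and Lemma 2.3 supplies the range condition. Hence, for every $\bar x$, almost every admissible matrix gives the linear rate, and by [17, Thm. 3.3] it satisfies (3). This covers overlapping groups, isotropic total variation on finite grids, and the nuclear norm. ■

The next example shows that the exceptional operators cannot be traded for a null set of exceptional data.

**Example 2.13.** The Weierstrass function $w(\theta)=\sum_{k\ge0}2^{-k}\cos(13^k\theta)$ has unbounded difference quotients at every point, and $w(\theta+\pi)=-w(\theta)$. Let $\mathcal R$ be the norm on $\mathbb R^3$ whose unit ball is the convex hull of $(0,0,\pm1)$ and the curve $(\cos\theta,\sin\theta,w(\theta))$. Let $A$ be the projection onto the first two coordinates.

The image of the unit ball is the unit disc, and each point of the unit circle has exactly one preimage in the ball. For $y=r(\cos\theta,\sin\theta)$ with $r>0$, the unique $\mathcal R$-minimising solution is thus $(y,rw(\theta))$. For $y^\delta=r(\cos\theta',\sin\theta')$ and $\alpha<2r$, the last coordinate of $x_\alpha^\delta$ is $(r-\alpha/2)w(\theta')$. Taking $\delta=r|\theta'-\theta|$, we see that the linear rate fails at every $y\ne0$, although the range and growth conditions hold. ■

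## 3 Rates for Sparsity Regularisation

We now turn to the functionals of [13, Sec. 4].

**Assumption 3.1.** The following conditions hold:

1. $X$ and $Y$ are separable and reflexive, and $Z$ is the $\ell^2$-sum of countably many finite dimensional normed spaces $V_\lambda$, $\lambda\in\Lambda$.
2. The linear mapping $L\colon D\subset X\to Z$ has closed graph, closed range, and finite dimensional kernel.
3. The functions $\phi_\lambda\colon V_\lambda\to[0,+\infty]$ are convex, lower semi-continuous, and positively homogeneous. They have symmetric domains and satisfy $\phi_\lambda(v)\ge d|v|$ with a common $d>0$.
4. $\mathcal R(x)=\sum_\lambda\phi_\lambda((Lx)_\lambda)$ for $x\in D$, and $\mathcal R(x)=+\infty$ otherwise. ■

The following result is [13, Thm. 4.4] for almost every operator, with the restricted injectivity hypothesis deleted.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $\bar x\in X$. For almost every $A$ the following is true. Assume that $\operatorname{Ker}A\cap\operatorname{Ker}L=\{0\}$ and $Ax^\dagger=A\bar x$. Assume also that there are $\omega\in Z^*$ and $p\in Y^*$ with $\omega_\lambda\in\partial\phi_\lambda((Lx^\dagger)_\lambda)$ for all $\lambda$ and $\langle\omega,Lx\rangle=\langle p,Ax\rangle$ for all $x\in D$. Then, for $\alpha\sim\delta$,*

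$$\mathcal R(x_\alpha^\delta-x^\dagger)+\|x_\alpha^\delta-x^\dagger\|=O(\delta).$$

*Proof.* Since $L$ is closed and has closed range, $\mathcal R(x)\ge d\|Lx\|\ge c\operatorname{dist}(x,\operatorname{Ker}L)$ for some $c>0$. The graph of $L$ is weakly closed and $Z$ is reflexive, so Fatou's lemma shows that $\mathcal R$ is lower semi-continuous. Thus Assumption 2.1 holds. The range condition holds with $\xi=A^*p$, and it remains to verify (10).

The set $J=\{\lambda:|\omega_\lambda|_*>d/2\}$ is finite. For $\lambda\notin J$ we have $\langle\omega_\lambda,v\rangle\le\phi_\lambda(v)/2$, and in particular $(Lx^\dagger)_\lambda=0$. Let $D^\xi(x^\dagger+h;x^\dagger)$ be finite. Then $h\in D$, and each $(Lh)_\lambda$ lies in the linear space $\operatorname{Dom}\phi_\lambda$, on which $\phi_\lambda$ is Lipschitz. The Bregman distance is a sum of non-negative terms, one for each $\lambda$. Therefore

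$$\mathcal R(h)\le2D^\xi(x^\dagger+h;x^\dagger)+C\sum_{\lambda\in J}|(Lh)_\lambda|<\infty.$$

By Lemma 2.9, applied to $D$ with the graph norm, the last term is at most $\varepsilon(\|h\|+\|Lh\|)+N|Q_Nh|$. Moreover, $\|h\|+\|Lh\|\le C\mathcal R(h)+\|\Pi h\|$ for a projection $\Pi$ onto $\operatorname{Ker}L$. Choosing $\varepsilon$ small, we obtain (10) with an operator $P$ of finite rank. □

For joint sparsity and finitely many measurements, no hypothesis on the solution remains.

**Corollary 3.3.** *Let $X=\ell^2(\Lambda;\mathbb R^n)$, $Y=\mathbb R^m$, and $\mathcal R(x)=\sum_\lambda\phi(x_\lambda)$, where $\phi$ is finite, convex, positively homogeneous, and positive away from zero. For every $\bar x\in X$ and almost every $A$, the equation $Ax=A\bar x$ has a unique $\mathcal R$-minimising solution $x^\dagger$, and $\mathcal R(x_\alpha^\delta-x^\dagger)=O(\delta)$ for $\alpha\sim\delta$.*

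*Proof.* The domain of $\mathcal R$ is a dense subspace, so $A(\operatorname{Dom}\mathcal R)=\operatorname{Ran}A$. By Lemma 2.3, $\mathcal R$-minimising solutions exist and satisfy the range condition. Theorem 3.2 with $L=\mathrm{Id}$ applies to each of them. As $x_\alpha^\delta$ converges to each of them, they coincide. □

**Remark 3.4.** If $n>m$ and $y\ne0$, the injectivity condition of [13, Prop. 5.1] fails for every operator. Indeed, $\operatorname{Ker}A$ contains some $h\ne0$ supported on a single index $\lambda$ with $x^\dagger_\lambda\ne0$. If $\phi$ is differentiable away from zero, then all elements of $\partial\mathcal R(x^\dagger)$ vanish at $h$. In this situation (a) never holds and $x^\dagger$ is never sharp, yet the rate is almost surely linear. ■

## 4 Gaussian Measurements

With finitely many Gaussian measurements we can also omit the growth condition, provided that the error is measured in the norm given by their covariance.

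**Assumption 4.1.** In addition to Assumption 2.1, the following conditions hold:

1. $Y$ is the Euclidean space $\mathbb R^m$, $m\ge\dim\operatorname{Ker}\mathcal R$, and $\operatorname{Dom}\mathcal R$ is a linear space.
2. $\gamma$ is a centred Gaussian measure on $X^*$ such that $\|x\|_\gamma^2:=\int\langle g,x\rangle^2\,d\gamma(g)$ is positive for $x\ne0$.
3. The rows $g_1,\dots,g_m$ of $A$ are independent and have the law $\gamma$. ■

Then $A$ is almost surely admissible, and $\|x\|_\gamma\le C\|x\|$. For a standard Gaussian matrix, $\|\cdot\|_\gamma$ is the Euclidean norm. In infinite dimensions it is strictly weaker than the norm of $X$. Below, $\mathsf N$ denotes a standard normal variable.

**Theorem 4.2.** *Let Assumption 4.1 hold and let $\bar x\in\operatorname{Dom}\mathcal R$. Almost surely, the equation $Ax=A\bar x$ has a unique $\mathcal R$-minimising solution $x^\dagger$, this solution belongs to a source pair $(x^\dagger,p^\dagger)$, and there is $c=c(A,\bar x)$ such that*

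$$\|x-x^\dagger\|_\gamma\le c\,|A(x-x^\dagger)|\qquad\text{for all }x\in\mathcal M_A. \tag{12}$$

*In particular, $\|x_\alpha^\delta-x^\dagger\|_\gamma\le c\,(\delta+\alpha|p^\dagger|/2)$ for all $\alpha,\delta>0$.*

*Proof.* Lemma 2.3 gives a source pair, and (12) implies uniqueness. If $\mathcal R(x^\dagger)=0$, then $x-x^\dagger\in\mathcal M_A$ for all $x\in\mathcal M_A$, and (12) follows from Lemma 2.3. It remains to treat regular solutions, so let $\bar x\ne0$.

We first show that a further independent row $g_{m+1}$ is almost surely stable at every regular solution. Put

$$\psi=\|\bar x\|_\gamma^{-2}\int\langle g,\bar x\rangle\,g\,d\gamma(g).$$

If $g$ has the law $\gamma$, then $g-\langle g,\bar x\rangle\psi$ and $\langle g,\bar x\rangle$ are independent. Take copies $\tilde g_1,\dots,\tilde g_{m+1}$ of the former, copies $b_1,\dots,b_{m+1}$ of the latter, and a standard Gaussian matrix $W$ of size $(m+1)\times(m+1)$, all independent. Write $W=SU$ with $S$ lower triangular and $U$ orthogonal. By rotation invariance, the functionals

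$$g_i=b_i\psi+\sum_jU_{ij}\tilde g_j,\qquad i=1,\dots,m+1,$$

are independent and have the law $\gamma$.

In this realisation $A=MT$, where $T=(\psi,\tilde g_1,\dots,\tilde g_{m+1})$ and $M$ consists of the first $m$ rows of $(b\mid U)$. Let $S'$ be the upper left $m\times m$ block of $S$, and let $b'$ and $W'$ be the first $m$ rows of $b$ and $W$. The matrix $S'M=(S'b'\mid W')$ has a Lebesgue density and is independent of $T$. Since $S'$ is invertible, Proposition 2.8 shows that $g_{m+1}\in\operatorname{Ran}T^*$ is almost surely stable.

By Fubini's theorem, for almost every $A$, $\gamma$-almost every $g$ is stable at $x^\dagger$. For such $g$ there is a smallest finite $c(g)$ with

$$|\langle g,x-x^\dagger\rangle|\le c(g)\,|A(x-x^\dagger)|\qquad\text{for all }x\in\mathcal M_A.$$

Indeed, suppose that $x_i\in\mathcal M_A$ violates this inequality with the constant $i$. By Lemma 2.3, the left hand side is at most $C(1+|A(x_i-x^\dagger)|)$, so $Ax_i\to Ax^\dagger$. The $x_i$ then belong to bounded source pairs, which contradicts stability.

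Choose $c$ with $\gamma\{c(g)\le c\}\ge3/4$. For fixed $x$, the variable $\langle g,x-x^\dagger\rangle$ has the law of $\|x-x^\dagger\|_\gamma\mathsf N$. As $\mathbb P(|\mathsf N|\le1)<3/4$, we obtain (12).

Finally, let $y=A\bar x$. The point $x_\alpha^\delta\in\mathcal M_A$ forms a source pair with $p=2(y^\delta-Ax_\alpha^\delta)/\alpha$. The monotonicity inequality $\langle p-p^\dagger,Ax_\alpha^\delta-y\rangle\ge0$ yields

$$|Ax_\alpha^\delta-y|\le|y^\delta-y-\alpha p^\dagger/2|\le\delta+\alpha|p^\dagger|/2, \tag{13}$$

which proves the last assertion. □

**Remark 4.3.** The theorem applies to continuous total variation, which is outside the scope of [13]. Take $X=L^2((0,1)^2)$. Item 3 of Assumption 2.1 is then the Sobolev–Poincaré inequality. Let $\gamma$ have the covariance $(I-\Delta)^{-s}$, where $\Delta$ is the Neumann Laplacian and $s>1$. For every $\bar x$ of bounded variation, every $m\ge1$, and $\alpha\sim\delta$, we almost surely have

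$$\|(I-\Delta)^{-s/2}(x_\alpha^\delta-x^\dagger)\|_{L^2}=O(\delta).\qquad■$$

## 5 The Size of the Constant

Throughout this section, Assumption 4.1 holds, $\mathcal R$ is a norm on $\operatorname{Dom}\mathcal R$, and $\dim\operatorname{Dom}\mathcal R>m$. In contrast to the preceding sections, we fix the data $y\in\mathbb R^m\setminus\{0\}$ independently of $A$. Let $H$ be the Hilbert space obtained by completing $X$ with respect to $\|\cdot\|_\gamma$.

**Lemma 5.1.** *Almost surely, the $\mathcal R$-minimising solution $x^\dagger$ of $Ax=y$ is unique, and there is a linear mapping $B\colon\mathbb R^m\to H$ such that*

$$\|x-x^\dagger-B(Ax-y)\|_\gamma=o(|Ax-y|)\qquad\text{for }x\in\mathcal M_A,\ Ax\to y. \tag{14}$$

*Proof.* Fix an $m$-dimensional subspace of $\operatorname{Dom}\mathcal R$. Almost surely $A$ maps it onto $\mathbb R^m$. Theorem 4.2 and Fubini's theorem on this subspace show that, for almost every $A$, the estimate (12) holds for almost every right hand side.

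We now follow the proof of Stepanov's theorem. Fix such an $A$, and let $E_j$ be the set of right hand sides for which (12) holds with $c=j$. On $E_j$ the solution is a Lipschitz function of the data. By the theorems of Kirszbraun and Rademacher for Hilbert space valued maps (see [3]), this function has a Lipschitz extension $F\colon\mathbb R^m\to H$ that is differentiable almost everywhere.

Let $y\in E_j$ be a density point of $E_j$ at which $F$ is differentiable. For $x\in\mathcal M_A$ there is $y'\in E_j$ with $|y'-Ax|=o(|Ax-y|)$, and then $\|x-F(y')\|_\gamma\le j|Ax-y'|$. This gives (14) with $B=F'(y)$.

The assertion thus holds for almost every pair $(A,y)$. Its probability does not change when $y$ is rotated or rescaled, so it holds almost surely for every $y\ne0$. □

The number $\kappa(A,y):=\|B\|$ is the best asymptotic constant in (12). We will reduce its estimation to the following statement about three dimensional norms.

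**Lemma 5.2.** *Let $\rho$ be a norm on $\mathbb R^3$, and let $(b,e,f)$ be a uniformly distributed, positively oriented orthonormal basis. For $w\perp b$, let $\tau(w)$ be any minimiser of $s\mapsto\rho(w+sb)$. Almost surely $\tau(e)$ is unique, and the limit*

$$\dot\tau:=\lim_{s\to0}\frac{\tau(e+sf)-\tau(e)}s$$

*exists and does not depend on the choice of minimisers. Moreover, $\mathbb P(|\dot\tau|>t)\le204/t$ for all $t>0$.*

*Proof.* The first assertion follows from Lemma 5.1 for a standard Gaussian $2\times3$ matrix, whose kernel is uniformly distributed, together with Fubini's theorem and homogeneity.

Let $K$ be the unit ball of $\rho$. By John's theorem there is a centred ellipsoid $E$ with $E\subset K\subset\sqrt3E$. We use coordinates along its semi-axes $a_1\ge a_2\ge a_3$, and put

$$\Theta:=\max\{1/|f_1|,\,1/|b_3|\}.$$

Each coordinate of a uniform unit vector in $\mathbb R^3$ is uniform on $[-1,1]$. Hence $\mathbb P(\Theta\ge u)\le2/u$ and $\mathbb E\min\{\Theta,u\}^2\le4u$. We will show that

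$$\mathbb E\bigl[\dot\tau^2\,\mathbf 1_{\{\Theta<u\}}\bigr]\le5184\,u\qquad\text{for all }u>0. \tag{15}$$

Then $\mathbb P(|\dot\tau|>t)\le2/u+5184u/t^2$, and the choice $u=t/50$ proves the lemma.

In the first two steps we assume that $\partial K$ is smooth with positive curvature, and we use only the inclusions $E\subset K\subset2E$. Let $z\in\partial K$ lie on the ray through $e+\tau(e)b$, and let $n$ be the outer unit normal at $z$. Then $n\perp b$ and $z\perp f$. Put $r=\langle z,e\rangle\in(0,|z|]$ and $\chi(z)=|z|/\langle n,z\rangle$.

*Step 1: $\mathbb E[\dot\tau^2\mid z]\le4\chi(z)^2$.* The bases $(b,e,f)$ correspond bijectively to pairs consisting of a point $z\in\partial K$ and a unit tangent vector $b$ at $z$. Let $\beta$ be the angle of $b$ in the tangent plane, and let $b'=b\times n$. Denote by $k_{11},k_{12},k_{22}$ the entries of the positive definite second fundamental form in the basis $(b,b')$, and write $dz=\omega_1b+\omega_2b'$.

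The invariant volume form on the set of bases is $\langle db,b'\rangle\wedge\langle db,n\rangle\wedge\langle de,f\rangle$. Here $\langle db,n\rangle=-(k_{11}\omega_1+k_{12}\omega_2)$. Differentiating $z=\langle z,b\rangle b+re$ gives, modulo the components of $db$,

$$r\langle de,f\rangle=\langle b',f\rangle\omega_2=\langle n,e\rangle\omega_2=r^{-1}\langle n,z\rangle\omega_2.$$

Consequently, the density of $(z,\beta)$ with respect to surface area and angle is proportional to $k_{11}\langle n,z\rangle/r^2$.

For fixed $b$, the point $z$ moves along the curve $k_{11}\omega_1+k_{12}\omega_2=0$, and the graph of $\tau$ is the cone over this curve. The derivative of $\tau$ at $e$ is therefore $\langle z,b\rangle/r$ in the direction $e$, and $-k_{12}/k_{11}$ in the direction $b'=\langle n,e\rangle f-\langle n,f\rangle e$. Solving for the direction $f$, we find

$$\dot\tau=\frac{\langle n,f\rangle\langle z,b\rangle}{\langle n,z\rangle}-\frac{r\,k_{12}}{\langle n,z\rangle\,k_{11}}.$$

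The first term is at most $\chi(z)$ in modulus. The conditional second moment of the second term is

$$\frac1{\langle n,z\rangle^2}\,\frac{\int k_{12}^2/k_{11}\,d\beta}{\int k_{11}/r^2\,d\beta}\le\frac{|z|^2}{\langle n,z\rangle^2}\,\frac{\int k_{22}\,d\beta}{\int k_{11}\,d\beta}=\chi(z)^2.$$

Here we have used $k_{12}^2\le k_{11}k_{22}$ and $k_{22}(\beta)=k_{11}(\beta+\pi/2)$. This proves the claim of Step 1.

*Step 2: $\chi(z)\le18\Theta$.* Let $\nu=n/\langle n,z\rangle$, so that $\chi^2=\sum_{i,j}(z_i\nu_j)^2$. The inclusions $E\subset K\subset2E$ give $|z_i|\le2a_i$ and $|\nu_j|\le1/a_j$. Thus $|z_i\nu_j|\le2$ for $i\ge j$. Multiplying $\langle f,z\rangle=0$ by $\nu_2$, and $\langle b,\nu\rangle=0$ by $z_2$, we obtain $|z_1\nu_2|\le4\Theta$ and $|z_2\nu_3|\le4\Theta$.

For the remaining product $q=|z_1\nu_3|$, the same two equations give

$$|f_1|q\le|f_2z_2\nu_3|+2,\qquad|b_3|q\le|b_2z_1\nu_2|+2.$$

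Suppose that $q\ge4\Theta$. Then the summand $2$ is at most half of each left hand side. Multiplying the inequalities and using $\langle f,b\rangle=0$, we get

$$\tfrac14|f_1b_3|\,q^2\le|f_2b_2|\,|z_2\nu_2|\,q\le2\bigl(|f_1|+|b_3|\bigr)q.$$

Hence $q\le16\Theta$ in all cases, and $\chi^2\le24+288\Theta^2\le(18\Theta)^2$.

By Steps 1 and 2, the left hand side of (15) is at most

$$\mathbb E\bigl[\dot\tau^2\,\mathbf 1_{\{\chi\le18u\}}\bigr]\le4\,\mathbb E\min\{\chi,18u\}^2\le4\cdot18^2\cdot4u=5184\,u.$$

*Step 3: general norms.* Approximate $K$ by smooth symmetric bodies $K_i$ with positive curvature and $E\subset K_i\subset2E$ (see [20]). The corresponding values $\tau_i(e)$ are uniformly bounded, and they converge to $\tau(e)$ wherever the latter is unique.

For fixed $b$, the quantities $\dot\tau_i$ and $\dot\tau$ are the derivatives of $\tau_i$ and $\tau$ along the unit circle of $b^\perp$, and $O_b=\{\Theta<u\}$ is an open subset of this circle. For almost every $b$, the lower semi-continuity of the Dirichlet integral gives

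$$\int_{O_b}\dot\tau^2\le\liminf_i\int_{O_b}\dot\tau_i^2.$$

Indeed, if the right hand side is finite, then $\tau\in H^1(O_b)$, and its weak and pointwise derivatives agree almost everywhere. Integrating over $b$ and applying Fatou's lemma, we obtain (15). □

**Theorem 5.3.** *There is an absolute constant $C_0$ with the following property. Let Assumption 4.1 hold, let $\mathcal R$ be a norm on $\operatorname{Dom}\mathcal R$ with $\dim\operatorname{Dom}\mathcal R>m$, and let $y\ne0$ be fixed. Then almost surely*

$$\|x_\alpha^\delta-x^\dagger\|_\gamma\le\bigl(\kappa(A,y)+o(1)\bigr)\bigl(\delta+\alpha|p^\dagger|/2\bigr)\qquad\text{as }\alpha,\delta\to0,$$

*and*

$$\mathbb P\bigl(\kappa(A,y)>t\bigr)\le\frac{C_0\sqrt m}t\qquad\text{for all }t>0.$$

*Proof.* The first assertion follows from (13) and (14). For the second, let $(e_j)$ be the standard basis of $\mathbb R^m$. By invariance we may assume that $y=e_1$.

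Since $\mathcal M_A$ is a cone, $Be_1=x^\dagger$. Condition on $g_2,\dots,g_m$. Let $\sigma$ be the supremum of $\|x\|_\gamma$ over all $x$ in their common kernel with $\mathcal R(x)\le1$, and choose such a point $u$ with $\|u\|_\gamma\ge\sigma/2$. As $u/\langle g_1,u\rangle$ solves $Ax=e_1$, we have

$$\|x^\dagger\|_\gamma\le\sigma\mathcal R(x^\dagger)\le\sigma/|\langle g_1,u\rangle|.$$

Therefore $\mathbb P(\|Be_1\|_\gamma>t)\le\mathbb P(|\mathsf N|<2/t)\le2/t$. This settles the case $m=1$.

For $m\ge2$, take a further independent row $g_0$ and define

$$\rho(w_0,w_1,w_2):=\min\bigl\{\mathcal R(x):\langle g_i,x\rangle=w_i\text{ for }0\le i\le2,\ \langle g_i,x\rangle=0\text{ for }3\le i\le m\bigr\}.$$

Almost surely $\rho$ is a norm on $\mathbb R^3$, and its law is rotation invariant. By Lemma 5.2, the derivative $\dot\tau$ at the standard basis exists almost surely and satisfies $\mathbb P(|\dot\tau|>t)\le204/t$.

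Choose $x_i\in\mathcal M_A$ with $Ax_i=e_1+e_2/i$, depending only on $A$. Then $\langle g_0,x_i\rangle$ minimises $\rho(\cdot,1,1/i)$, and $\langle g_0,x^\dagger\rangle$ minimises $\rho(\cdot,1,0)$. Hence $\langle g_0,i(x_i-x^\dagger)\rangle\to\dot\tau$, while $i(x_i-x^\dagger)\to Be_2$ in $H$. Given $A$, the variable $\dot\tau$ thus has the law of $\|Be_2\|_\gamma\mathsf N$. Since $\mathbb P(|\mathsf N|\ge1)>0.3$, it follows that

$$\mathbb P(\|Be_2\|_\gamma>t)\le680/t.$$

We pass to the operator norm by the device of Sankar, Spielman, and Teng [19]. Let $B'$ be the restriction of $B$ to $e_1^\perp$, and let $\zeta$ be an independent standard Gaussian vector in $e_1^\perp$. By invariance, $\|B\zeta\|_\gamma$ has the law of $|\zeta|\,\|Be_2\|_\gamma$. Moreover, $\|B\zeta\|_\gamma\ge\|B'\|\,|\langle\zeta,v\rangle|$ for a leading unit singular vector $v$ of $B'$. Consequently,

$$0.3\,\mathbb P(\|B'\|>t)\le\mathbb P(\|B\zeta\|_\gamma>t)\le680\,\mathbb E|\zeta|/t\le680\sqrt m/t.$$

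The assertion now follows from $\|B\|\le\|Be_1\|_\gamma+\|B'\|$. □

**Remark 5.4.** The order of this bound is optimal. Let $A=(G\mid g)$ be a standard Gaussian $m\times(m+1)$ matrix, and let $\mathcal R(x',s)=|x'|+\lambda|s|$. If $\lambda>|G^{-1}g|$, then all $\mathcal R$-minimising solutions have $s=0$, so $\kappa(A,y)=\|G^{-1}\|$. The probability of this event tends to one as $\lambda\to\infty$. By Edelman's theorem [8],

$$\lim_{m\to\infty}\mathbb P\bigl(\|G^{-1}\|>\sqrt m/\varepsilon\bigr)=1-e^{-\varepsilon-\varepsilon^2/2}.$$

For small $\varepsilon$, this matches the bound $C_0\varepsilon$ of Theorem 5.3 up to the constant. ■

## 6 Conclusion

For the functionals of Assumption 2.1 and any fixed signal, a range condition and a growth condition give linear convergence for almost every admissible operator. This includes problems in which restricted injectivity and sharpness fail for every operator. For finitely many Gaussian measurements and functionals with a linear domain, the rate holds in the covariance norm without either condition being assumed. For norms and data independent of the operator, its asymptotic constant obeys, up to an absolute factor, the same tail bound as the inverse of a square Gaussian matrix. We have not determined whether this tail bound also holds for data of the form $y=A\bar x$.
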